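# A Sharp Fit Threshold for Finite-State Causal Models with Unobserved Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal models with finitely many latent states can approximate both the observations and the treatment effects of a continuous causal model. A learner, however, can fit only the observations. This paper determines how accurate that fit must be before the treatment effect is forced to be correct. We assume analytic response curves and a treatment with bounded density given the response curve. The confounder is otherwise arbitrary, and no instrument or proxy is observed. We prove that every such model with $d$ latent states that matches the observational distribution within Wasserstein distance $o(1/d)$ also recovers the interventional and counterfactual distributions. The threshold $1/d$ is exact, with no logarithmic loss. The proof rests on a new rigidity inequality for higher-order contacts between curves. The inequality also yields the sharp identified set for analytic responses, and an estimator that certifies its own accuracy from $d\,\mathrm{polylog}(d)$ confounded samples.

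## 1 Introduction

Generative modeling is a common approach to evaluating causal effects when confounders are unobserved. One selects an expressive family of structural causal models, finds the members that reproduce the data, and computes their effects. For discrete variables, finitely many latent states suffice, and the procedure gives sharp bounds (Balke and Pearl, 1997; Zhang et al., 2022). Zhang, Chen and Bareinboim (2026) carried this program to continuous domains. Their Causal Gaussian Processes use $d$ latent states, each with its own smooth response curve and treatment density. They justify the family by an approximation theorem: some finite-state model is close to the truth in both its observations and its effects.

Learning requires a converse. Since only the observations are fitted, we need to know when *every* model that fits them has the right effect. The next example shows that a vanishing fitting error is not enough.

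**Example 1.** Let $(X,Y)$ be uniform on the unit square, and toss an independent fair coin. If the coin shows heads and $0\le Y-X/2\le 1/2$, give the unit the response curve $F(x)=Y+(x-X)/2$. Otherwise give it the constant curve $F(x)=Y$. Given a slanted curve, $X$ is uniform. Given a constant curve, $X$ has density at most $2$. A quarter of the curves are slanted, so $\mathbb E_{1}[Y]-\mathbb E_{0}[Y]=1/8$.

Now round $Y$ to the nearest of the $d$ points $(j-\frac12)/d$, and make every response curve constant. This $d$-state model matches the observations within Wasserstein distance $1/(4d)$. Its treatment has no effect, for any $d$. $\blacksquare$

Existing theory does not say how much better a fit must be. Without restrictions on the responses, the bounds of Manski (1990) are vacuous for a continuous treatment. Zhang (2026) gives sharp bounds when counterfactual means are Lipschitz in the intervened and the received treatment. These bounds use the data only through the regression function and the treatment distribution. Results on mixtures of regressions (Huang et al., 2013; Kitamura and Laage, 2018; Aragam and Yang, 2023) and on categorical confounders (Saha et al., 2026) assume a fixed, finite number of true components. In the approximation setting, the true confounder may be continuous and $d$ grows.

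The underlying question is geometric: can a set of small area be covered by two different families of curves? For curves that cross transversally, the negative answer is the planar form of Alberti's rank-one theorem (Alberti, 1993; Alberti et al., 2005; De Philippis and Rindler, 2016). Bate and Orponen (2020) made it quantitative, and De Philippis et al. (2022) proved a qualitative analogue in Carnot groups. Response curves, however, can be tangent to any order. Zahl (2023) bounds higher-order tangencies at resolution $r$, with a loss of $r^{-\varepsilon}$. An exact threshold requires an estimate that does not depend on the resolution at all.

We prove such an estimate and use it to supply the missing converse. Our contributions are as follows.

1. An observational fit of accuracy $o(1/d)$ determines all counterfactual distributions, and a fit of accuracy $c/d$ does not, for any $c>0$ (Theorem 3.1).
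2. For analytic responses, the sharp bounds on an interventional probability have width equal to the mass of the absolutely continuous part of the observational distribution (Theorem 4.1).
3. A fit can be certified from a nearly linear number of samples. The certificate is valid whether or not the true confounder is discrete (Theorem 4.3).

All proofs are in Appendix A.

## 2 Response Curves and Confounded Observations

We write $\|f\|$ for the supremum norm of a function and $|a|$ for the total mass of a measure.

**Structural Causal Models.** A structural causal model (SCM; Pearl, 2000) generates covariates $Z\in\mathbb R^l$, a treatment $X\in\mathbb R^n$ and an outcome $Y\in\mathbb R$ by
$$Z\gets f_Z(U),\qquad X\gets f_X(Z,U),\qquad Y\gets f_Y(X,Z,U),$$
where $U$ is unobserved. A unit's *response curve* is the random function $F=f_Y(\cdot,Z,U)$. Thus $Y=F(X)$, the potential outcome is $Y_x=F(x)$, and the treatment effect is $\mathbb E_x[Y]=\mathbb E[F(x)]$. Every joint law of $(Z,X,F)$ arises from an SCM, so we identify a model with this law. A model has *$d$ states* if $F$ takes at most $d$ values.

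**Treatment Evaluation Problem.** The **input** is the law of $(Z,X,Y)$, or a sample from it. The **output** is the distribution of the potential outcomes. We make two **assumptions**.

- **(A1)** The response curve $F$ is real-analytic.
- **(A2)** The treatment $X$ has a conditional density given $(Z,F)$.

Assumption (A2) says that units with the same response curve receive varied treatments. The source of this variation need not be observed. The density may vanish on large sets and may depend on $F$ in any way. A Causal Gaussian Process with a radial basis kernel and Gaussian treatments satisfies both assumptions almost surely.

Quantitative statements require uniform versions of these assumptions.

**Definition 2.1.** Let $\mathcal F_B$ be the set of smooth functions on $[0,1]^n$ with $\|\partial^\alpha f\|\le B^{|\alpha|+1}\alpha!$ for every multi-index $\alpha$. The class $\mathscr M(B,\kappa)$ consists of the laws of $(X,F)$ on $[0,1]^n\times\mathcal F_B$ under which the density of $X$ given $F$ is at most $\kappa$.

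Every ball in the reproducing kernel Hilbert space of a radial basis kernel lies in some $\mathcal F_B$. Covariates are omitted from this definition. They can be appended to $X$ when the same bounds hold jointly in $(x,z)$.

## 3 Causal Approximation from Observational Fit

We compare two models by an observational distance and a causal distance:
$$W(\mathcal M,\mathcal M')=\inf\mathbb E\big[|X-X'|+|Y-Y'|\big],\qquad \Delta(\mathcal M,\mathcal M')=\inf\mathbb E\big[|X-X'|+\|F-F'\|\big].$$
Both infima are over couplings. The distance $W$ depends only on the two observational distributions. The distance $\Delta$ bounds the error in $\mathbb E_x[Y]$ uniformly in $x$. It also bounds the Wasserstein error, in the maximum norm, of the joint law of any finite collection of potential outcomes.

**Theorem 3.1.** *Fix $n$, $B\ge1$ and $\kappa\ge2$.*

*(i) For every $\varepsilon>0$ there is $s>0$ such that, for every $d\ge1$, every $\mathcal M\in\mathscr M(B,\kappa)$ and every $d$-state $\widehat{\mathcal M}\in\mathscr M(B,\kappa)$,*
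$$W(\mathcal M,\widehat{\mathcal M})\le s/d\quad\Longrightarrow\quad\Delta(\mathcal M,\widehat{\mathcal M})\le\varepsilon .$$

*(ii) For every $s\in(0,1]$ there is $\mathcal M\in\mathscr M(B,\kappa)$ such that, for every $d$, some $d$-state $\widehat{\mathcal M}\in\mathscr M(B,\kappa)$ has $W(\mathcal M,\widehat{\mathcal M})\le s/d$ and an error of at least $s/16$ in $\mathbb E_x[Y]$ at some $x$.*

The quantity that governs causal accuracy is therefore the product $d\cdot W$. Part (i) requires no separation between states and no lower bound on their weights, and the true model may have a continuum of states. It applies to any fitted model in the class, including a draw from a posterior.

The difficulty is that $s$ must not depend on $d$. Two curves whose difference vanishes to order $m$ stay within $r$ of each other on an interval of length about $r^{1/m}$. A union bound over the fitted curves would thus require $r\ll d^{-m}$, and $m$ is unbounded as $\varepsilon\to0$. The next example shows that such tangencies can produce a false fit when the density bound is dropped.

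**Example 2.** Let $X$ be uniform on $[0,1]$ and let $F(x)=x^2$ for every unit. Divide $[0,1]$ into $d$ equal intervals. Give each interval a state whose response curve is the tangent line at its midpoint, and whose treatment is uniform on that interval. The fit has $W\le 1/(4d^2)$, yet its treatment effect is linear in $x$. Theorem 3.1 excludes it because its treatment densities equal $d$. $\blacksquare$

## 4 Identification and Estimation with Arbitrary Confounders

The rigidity inequality behind Theorem 3.1 is not restricted to finite-state models. We first use it to find the identified set at every observational distribution. We then turn to finite samples.

### 4.1 The Sharp Identified Set

In this subsection the treatment ranges over a connected open set $\mathbb X\subseteq\mathbb R^n$, covariates are arbitrary, and only (A1) and (A2) are imposed. Let $P$ be the law of $(Z,X,Y)$. Write $P=P_{\rm s}+P_{\rm a}$ for its singular and absolutely continuous parts with respect to $P_Z\otimes dx\,dy$. Let $S$ be a Borel set that is null for this reference measure and carries $P_{\rm s}$.

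**Theorem 4.1.** *Consider the SCMs that satisfy (A1) and (A2) and generate $P$, and suppose there is at least one.*

*(i) There is a measurable map $\Psi$ such that, in all of them, $F=\Psi(Z,X,Y)$ almost surely on the event $(Z,X,Y)\in S$.*

*(ii) Fix $x\in\mathbb X$, and let $Q_x$ be the image of $P_{\rm s}$ under $(z,x',y)\mapsto(z,\Psi(z,x',y)(x))$. The possible laws of $(Z,Y_x)$ are exactly the measures $Q_x+R$, where $R$ is any nonnegative measure with the same $Z$-marginal as $P_{\rm a}$.*

Hence the sharp bounds on $P(Y_x\le y)$ have width $|P_{\rm a}|$. The interventional distribution is identified if and only if $P$ is singular.

**Example 3.** Let $F(x)=U_0+U_1x+U_2x^2$, where $(U_0,U_1,U_2)$ lies in a compact set of zero length, such as a Cantor set of dimension below one. At each $x$, the possible outcomes form a null set. So $P$ is singular, and every counterfactual is identified under any selection mechanism satisfying (A2).

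Assumption (A2) cannot be dropped. In the model $X\gets -U/2$, $Y\gets U^2-X^2$ of Zhang, Chen and Bareinboim (2026), the response curve determines $X$ up to sign. The data are singular, but $Y\gets\frac34U^2$ generates the same data with no treatment effect. $\blacksquare$

Theorem 4.1 clarifies how a Causal Gaussian Process posterior should be read. A draw from the prior, without outcome noise, has singular data. Its effect is therefore identified even among models with continuous confounders. If the true data have a density, (A1) and (A2) leave the law of $Y_x$ unrestricted. An informative conclusion must then come from quantitative assumptions such as $B$ and $\kappa$.

### 4.2 Certified Estimation from Finite Samples

The learner knows neither $W$ nor whether the population is close to having $d$ states. We now give a condition that can be checked on an i.i.d. sample $(X_i,Y_i)_{i\le N}$.

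For $r\le1$, fix an $r$-net $\mathcal G_r\subset\mathcal F_B$ with $\log\#\mathcal G_r\le C\log^{n+1}(2/r)$, where $C$ depends on $n$ and $B$. Such a net is obtained by rounding Taylor polynomials of degree $O(\log(2/r))$ on cubes of side at most $1/(2nB)$ (Kolmogorov and Tikhomirov, 1959). For a list $g_1,\dots,g_d\in\mathcal G_r$, with repetitions allowed, put
$$q(x,y)=\tfrac1d\,\#\{j:|g_j(x)-y|\le6r\}.$$
Let $\bar g_{x,y}$ be the average of the curves counted here, or zero if there are none. The estimated treatment effect is the function $\widehat\theta=\frac1N\sum_i\bar g_{X_i,Y_i}$.

**Definition 4.2.** The list is *$\eta$-certified* if there is a set $\mathcal I$ of at least $(1-\eta)N$ indices, each with $q(X_i,Y_i)>0$, such that
$$\sum_{i\in\mathcal I}\frac{\mathbf 1\{|Y_i-f(X_i)|\le2r\}}{q(X_i,Y_i)}\le4\kappa N\qquad\text{for every }f\in\mathcal G_r. \tag{1}$$

Condition (1) relaxes the optimality condition for a maximum likelihood mixture (Lindsay, 1983). It rejects a list that uses many curves to cover points lying on a single curve, as in Example 2.

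**Theorem 4.3.** *For every $\varepsilon\in(0,1)$ there are $s,\eta\in(0,1)$ and $C$, depending only on $(\varepsilon,n,B,\kappa)$, with the following property. Let $d\ge1$, $\delta\in(0,1)$, $r=s/d$ and*
$$N\ge Cd\big(\log^{n+1}(2d)+\log(1/\delta)\big).$$
*For every $\mathcal M\in\mathscr M(B,\kappa)$, with probability at least $1-\delta$:*

*(i) Every $\eta$-certified list satisfies $\sup_x|\widehat\theta(x)-\mathbb E_x[Y]|\le\varepsilon$.*

*(ii) An $\eta$-certified list exists, provided some set of at most $d/2$ curves in $\mathcal F_B$ contains a curve within $r$ of $F$ with probability at least $1-\eta/2$.*

Part (i) holds for every confounder and for any method of finding the list. Part (ii) tolerates heterogeneity within states, including outcome noise, of size $s/d$. By Example 1, this order cannot be improved.

## 5 Conclusions

A $d$-state model can fit confounded observations to accuracy $1/d$ while missing the treatment effect entirely. We proved that, within the class $\mathscr M(B,\kappa)$, any fit of smaller order determines all counterfactual distributions. The same geometric principle gives the sharp identified set and a finite-sample certificate. The certificate can succeed when heterogeneity is nearly discrete, and it remains valid otherwise. Three questions are left open. We do not determine the best dependence of $s$ on $\varepsilon$, we give no efficient algorithm for the certificate, and we prove no matching lower bound on $N$.

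## A Proofs

We first state the rigidity inequality (Proposition A.2) and prove it with the help of an entropy estimate (Proposition A.3). We then extend it to several dimensions and derive the three theorems.

The transversal case is the $L^2$ argument of Córdoba (1977). The use of jets, tangency boxes and induction on the order of contact follows Zahl (2023). Summing entropy over scales is in the spirit of Hochman and Shmerkin (2012). The new ingredients are Proposition A.3 and a stopping argument that uses it to remove all dependence on the resolution.

**Definition A.1.** Fix a cube $K$, a finite measure $a$ on a space of functions on $K$, and a tolerance $r>0$. A *site set* is a Borel set $E\subseteq K\times\mathbb Z$ with a Borel height function $y:E\to\mathbb R$. Its *area* is
$$|E|=r\int_K\#\{w:(x,w)\in E\}\,dx .$$
A *contact measure* is a measure $\nu$ on tuples $(f,g,x,w)$ such that:

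- its $(f,x)$-marginal and its $(g,x)$-marginal are both at most $a\otimes dx$;
- almost every tuple has $(x,w)\in E$, with $f(x)$ and $g(x)$ both within $r$ of $y(x,w)$.

Any restriction of a contact measure is again a contact measure. Let $\mathcal B_m$ be the set of $f\in C^{m+1}[0,1]$ whose derivatives of orders $0,\dots,m+1$ are bounded by $1$.

**Proposition A.2 (Rigidity).** *For $m\ge0$ and $t\in(0,1]$ there are $C$ and $c\in(0,1]$, depending only on $m$ and $t$, such that every contact measure on $\mathcal B_m$ satisfies*
$$\nu\big(|f^{(m)}(x)-g^{(m)}(x)|\ge t\big)\le C\,|a|\,|E|^c .$$

**Counting Tangency Boxes.** Fix $m\ge2$ and use the maximum norm on $\mathbb R^m$. For $0<\ell\le1$, define the scaled jet, a shear and a curve by
$$J_\ell f(b)=\big(\ell^{\,j-m}f^{(j)}(b)\big)_{0\le j<m},\qquad (T_vz)_j=\sum_{i<m-j}\frac{v^i}{i!}z_{j+i},\qquad \Phi(v)_j=\frac{v^{m-j}}{(m-j)!}.$$
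Note that $T_v^{-1}=T_{-v}$. For $f\in\mathcal B_m$ and $|v|\le1$, Taylor's formula gives
$$J_\ell f(b+v\ell)=T_vJ_\ell f(b)+f^{(m)}(b)\Phi(v)+O(\ell)=T_vJ_\ell f(b)+O(1). \tag{2}$$
Constants written $O(\cdot)$ or $C_0$ depend only on $m$.

A *box of scale $L$* is a pair $\beta=(I,k)$, where $I$ is a dyadic interval of length $L$ with left endpoint $b$, and $k\in\mathbb Z^m$. A function $f$ *belongs to* $\beta$ if $|J_Lf(b)-k|\le4$. A triple $(f,g,x)$ *lies in* $\beta$ if $x\in I$ and both functions belong to $\beta$.

**Proposition A.3.** *Let $m\ge2$ and $t\in(0,1]$. Let $\nu$ be a measure on $\mathcal B_m\times\mathcal B_m\times[0,1]$ whose $(f,x)$- and $(g,x)$-marginals are at most $a\otimes dx$. Fix at most $L^{-m-3/2}$ boxes of scale $L$. Suppose almost every triple lies in one of them and satisfies $|f^{(m)}(x)-g^{(m)}(x)|\ge t$. Then $|\nu|\le C|a|L^c$, where $C,c>0$ depend only on $m$ and $t$.*

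*Proof.* Assume $|a|=1$ and $\nu\ne0$. Put $Q=1+m(m+1)/2$. Since $m\ge2$, we have $m+3/2\le Q-1/2$. We will show that the jets have entropy close to $Q$ per unit of logarithmic scale, unless $|\nu|$ is small.

Fix $\eta\in(0,1)$ with $(1-\eta)(Q-\eta)\ge Q-1/8$. Below we choose a large integer $R=R(m)$, and then $\varepsilon=R^{-p}$ with a large integer $p=p(m,t)$.

*Step 1: normalization.* By pigeonholing, there is $\lambda$ with $t\le|\lambda|\le2$ such that the triples with $|(g-f)^{(m)}(x)-\lambda|\le\varepsilon$ have mass at least $\varepsilon|\nu|/6$. Let $(F,G,X)$ be drawn from the normalized restriction of $\nu$ to these triples. The laws of $(F,X)$ and $(G,X)$ are at most $\Lambda\,a\otimes dx$, where $\Lambda=6/(\varepsilon|\nu|)\geq 1$.

Let $\ell_i=R^{-i}$, and define $h$ by $\ell_{h+1}<L\le\ell_h$. Let $I_i$ be the $R$-adic interval of length $\ell_i$ containing $X$, with left endpoint $b_i$. Put
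$$V_i=\big(I_i,\lfloor J_{\ell_i}F(b_i)\rfloor\big).$$
By (2), a value of $V_{i+1}$ leaves at most $C_0$ possibilities for $V_i$. Likewise, each box of scale $L$ leaves at most $C_0$ possibilities for $V_h$. Writing $H$ for Shannon entropy, we obtain
$$\sum_{i<h}\big(H(V_{i+1}\mid V_i)-\log C_0\big)\le H(V_h)\le(Q-\tfrac12)(h+1)\log R+\log C_0. \tag{3}$$

*Step 2: most scales are good.* The numbers $\log R-H(I_{j+1}\mid I_j,F)$ are nonnegative. Their sum over $j<i$ is the relative entropy of the law of $(F,I_i)$ with respect to $\operatorname{law}(F)\otimes\text{uniform}$. This is at most its relative entropy with respect to $a\otimes\text{uniform}$, hence at most $\log\Lambda$. The same holds for $G$. By the chain rule, the nonnegative deficits
$$\delta_i=2\log(1/\varepsilon)-H(I_{i+p}\mid I_i,F)-H(I_{i+p}\mid I_i,G)$$
satisfy $\sum_i\delta_i\le2p\log\Lambda$.

Call $i<h$ *good* if $\delta_i\le\varepsilon^4$, $\ell_i\le\varepsilon$ and $L/\ell_i\le\varepsilon$. At most $2p+2p\varepsilon^{-4}\log\Lambda$ indices are not good.

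*Step 3: approximate translation invariance.* Fix a good $i$, and write $I,b,\ell$ for $I_i,b_i,\ell_i$. Let $D\in\{0,\dots,\varepsilon^{-1}-1\}$ be the position of $I_{i+p}$ inside $I$. By Pinsker's inequality, the law of $(F,I,D)$ is within $\varepsilon^2$ in total variation of the law in which $D$ is uniform and independent of $(F,I)$. The same holds for $G$. So every $[0,1]$-valued function $\xi$ of $(F,I)$, or of $(G,I)$, satisfies
$$\big|\varepsilon^{-1}\mathbb E[\xi\mathbf 1\{D=u\}]-\mathbb E\xi\big|\le\varepsilon\qquad\text{for each }u. \tag{4}$$

For $0\le\sigma<R$, let $A_\sigma=J_\ell F(b+\sigma\ell/R)$ and $A'_\sigma=J_\ell G(b+\sigma\ell/R)$. The triple $(F,G,X)$ lies in a box of scale $L$, so $J_\ell(G-F)(X)=O(L/\ell)=O(\varepsilon)$. Expanding at $X$ by (2) gives
$$A'_\sigma=A_\sigma+\lambda\Phi(\sigma/R-\varepsilon D)+O(\varepsilon).$$
Let $\chi(I,z)$ take values in $[0,1]$ and be $1$-Lipschitz in $z$. Apply (4) for $G$, then the last display, then (4) for $F$. This gives, for every $u$,
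$$\mathbb E\chi(I,A'_\sigma)=\mathbb E\chi\big(I,A_\sigma+\lambda\Phi(\sigma/R-\varepsilon u)\big)+O(\varepsilon). \tag{5}$$

Define $\omega_\sigma(z)=\sup_\chi|\mathbb E\chi(I,A_\sigma+z)-\mathbb E\chi(I,A_\sigma)|$. The class of test functions is translation invariant, so $\omega_\sigma$ is subadditive. Also $\omega_\sigma(z)\le|z|$. Since the left side of (5) does not depend on $u$,
$$\omega_\sigma\big(\lambda\Phi(v)-\lambda\Phi(v')\big)=O(\varepsilon)\qquad\text{for all }v,v'\in[\sigma/R-1,\sigma/R].$$

The Jacobian of $(v_1,\dots,v_m)\mapsto\sum_j\Phi(v_j)$ is a nonzero multiple of the Vandermonde determinant. Hence the image of $[\sigma/R-1,\sigma/R]^m$ contains a ball, and sums of $m$ differences $\Phi(v)-\Phi(v')$ fill a ball around the origin. As $|\lambda|\ge t$, every $z\in[0,1]^m$ is a sum of at most $C(m,t,R)$ vectors $\lambda\Phi(v)-\lambda\Phi(v')$. Therefore
$$\omega_\sigma(z)\le C(m,t,R)\,\varepsilon\qquad\text{for all }z\in[0,1]^m\text{ and all }\sigma. \tag{6}$$

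*Step 4: entropy at a good scale.* A value of $V_{i+1}$ specifies $I$, the position $\sigma$ of $I_{i+1}$ in $I$, and the cell containing $A_\sigma$ in a grid with side lengths $R^{j-m}$, $0\le j<m$. Each cell has volume $R^{1-Q}$.

Call a value of $V_{i+1}$ *popular* if its conditional probability exceeds $R^{\eta-Q}$ given some value $(I,k)$ of $V_i$. Each $(I,k)$ makes at most $R^{Q-\eta}$ values popular. By (2), the cell of such a value lies within $C_0$ of $T_{\sigma/R}k$.

Let $\chi_\sigma(I,\cdot)$ be an $R^m$-Lipschitz function into $[0,1]$ that equals $1$ on the popular cells for $(I,\sigma)$ and vanishes at distance $R^{-m}$ or more from them. Fix $F$ and $I$. By (2), a popular cell within distance $2$ of $A_\sigma$ comes from a $k$ with $|k-J_\ell F(b)|\le C_0$. This restriction on $k$ does not depend on $\sigma$. Hence, over all $\sigma$ together, there are at most $C_0R^{Q-\eta}$ such cells, and
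$$\frac1R\sum_\sigma\int_{[0,1]^m}\chi_\sigma(I,A_\sigma+z)\,dz\le\frac1R\,C_0R^{Q-\eta}\,3^mR^{1-Q}=3^mC_0R^{-\eta}.$$
The total variation bound of Step 3 and (6) now give
$$P(V_{i+1}\text{ is popular})\le\frac1R\sum_\sigma\mathbb E\chi_\sigma(I,A_\sigma)+\varepsilon^2\le3^mC_0R^{-\eta}+C(m,t,R)\,\varepsilon .$$
Choose $R$ so that the first term on the right is at most $\eta/2$ and $\log C_0\le\frac18\log R$. Then choose $\varepsilon$ so that the second term is at most $\eta/2$. For every good $i$ it follows that
$$H(V_{i+1}\mid V_i)\ge(1-\eta)(Q-\eta)\log R\ge(Q-\tfrac18)\log R .$$

*Step 5: conclusion.* By Steps 2 and 4, the left side of (3) is at least $(Q-\frac14)h\log R-C(1+\log\Lambda)$, where $C=C(m,t)$. Comparison with the right side gives $h\le C(1+\log\Lambda)$, and so $\log(1/L)\le C(1+\log\Lambda)$. Since $\Lambda=6/(\varepsilon|\nu|)$, this is the claimed bound. $\square$

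**Proving the Rigidity Inequality.** The induction keeps the two curves of each tuple in a common box and repeatedly halves its scale. In boxes containing little of $E$, the induction hypothesis locates the curves more precisely. Boxes containing much of $E$ are few, so Proposition A.3 applies to them.

*Proof of Proposition A.2.* Restrict $\nu$ to the event in question and assume $|a|=1$. Since $|\nu|\le1$, and $\nu=0$ when $|E|=0$, we may assume $0<|E|\le1$.

*The case $m=0$.* If $\nu\ne0$, then $t\le2r$. The projection of $E$ to $[0,1]$ has length at most $|E|/r$, so $|\nu|\le2|E|/t$.

*The case $m=1$.* Divide $[0,1]$ into $O(1/t)$ intervals of length at most $t/8$. On each interval, sort the functions into $O(1/t)$ classes by their slope at the left endpoint, using bins of width $t/8$. It suffices to bound the restriction $\nu'$ of $\nu$ to one interval $I$ and one pair of classes $\mathcal A\times\mathcal A'$.

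Within a class, slopes on $I$ vary by at most $3t/8$. So if $\nu'\ne0$, every pair $(f,g)\in\mathcal A\times\mathcal A'$ has $|f'-g'|\ge t/4$ throughout $I$. The set $\{x\in I:|f(x)-g(x)|\le2r\}$ then has length at most $16r/t$.

Disintegrate $\nu'=\int_I\sum_w\nu_{x,w}\,dx$. For almost every $x$, the $f$-marginals of the measures $\nu_{x,w}$ sum to at most $a$, and so do the $g$-marginals. Taking the product of the two marginals at each site gives
$$\sum_w|\nu_{x,w}|^2\le(a\otimes a)\{(f,g)\in\mathcal A\times\mathcal A':|f(x)-g(x)|\le2r\}.$$
The integral over $I$ is at most $16r/t$. By Cauchy–Schwarz, $|\nu'|^2\le(|E|/r)(16r/t)=16|E|/t$.

*The case $m\ge2$.* Assume the proposition for all smaller orders, and put $\tau=2^{-m}/12$. We first derive a decoding property.

> (D) For any contact measure on $\mathcal B_{m-1}$, with dominating measure $a'$ and site set $E'$, there is a Borel map $\psi:E'\to\mathbb R^m$ with the following property. Outside a set of tuples of mass $C|a'||E'|^c$, both $f^{(j)}(x)$ and $g^{(j)}(x)$ are within $\tau$ of $\psi_j(x,w)$ for all $j<m$.

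To prove (D), let $\mu$ be the average of the $(f,x,w)$- and $(g,x,w)$-marginals. Let $\psi_j(x,w)$ be the smallest conditional median of $f^{(j)}(x)$ under $\mu$, given the site. Two copies of $\mu$, conditionally independent given the site, form a contact measure. If the first copy deviates from the median by more than $\tau$, the two copies differ by more than $\tau$ with conditional probability at least $1/2$. The induction hypothesis for $j=0,\dots,m-1$ now gives (D).

We run through the scales $L=1,\frac12,\frac14,\dots$, discarding tuples as we go. At scale $L$ we maintain disjoint Borel sets $E_\beta\subseteq E$, indexed by boxes $\beta=(I,k)$ of scale $L$, with $E_\beta$ lying over $I$. Every surviving tuple has its site in some $E_\beta$ and lies in that box $\beta$. At $L=1$ we use the single box $([0,1],0)$.

Let $a_\beta$ be the $a$-measure of the functions belonging to $\beta$. A function belongs to at most $9^m$ boxes over each interval, so
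$$\sum_\beta La_\beta\le9^m. \tag{7}$$

Call $\beta$ *heavy* if $|E_\beta|>L^{m+3/2}$, and *light* otherwise. Since the sets $E_\beta$ are disjoint, there are at most $L^{-m-3/2}$ heavy boxes. Discard all tuples assigned to them. By Proposition A.3, this loses mass at most $CL^c$.

Now let $\beta=(I,k)$ be light, and suppose first that $L^m>r$. Let $p_\beta$ be the polynomial of degree less than $m$ with $J_Lp_\beta(b)=k$. Rescale each function belonging to $\beta$ to
$$\tilde f(v)=\frac{(f-p_\beta)(b+Lv)}{12L^m},\qquad v\in[0,1].$$
We have $|\tilde f^{(j)}(0)|\le1/3$ for $j<m$, and $\|\tilde f^{(m)}\|\le1/12$. Hence $\tilde f\in\mathcal B_{m-1}$. Rescale the heights in the same way. The surviving tuples with sites in $E_\beta$ become a contact measure with tolerance $r/(12L^m)$, dominating mass $La_\beta$ and area $|E_\beta|/(12L^{m+1})$.

Apply (D) and discard the exceptional tuples. The loss is at most
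$$C\,La_\beta\,\big(|E_\beta|/L^{m+1}\big)^c. \tag{8}$$
For the remaining tuples, the site determines a vector within $12\tau=2^{-m}$ of both $J_Lf(x)$ and $J_Lg(x)$. It therefore determines a vector within $1$ of both $J_{L/2}f(x)$ and $J_{L/2}g(x)$. Transport this vector by the appropriate shear $T_v$ to the left endpoint of the half of $I$ containing $x$. By Taylor's formula, the error there is at most $\sum_i1/i!<3$. Rounding to $\mathbb Z^m$ leaves an error below $4$. So the site determines a box of scale $L/2$ in which the tuple lies. This defines the disjoint sets for the next scale.

At the first scale with $L^m\le r$, we discard the light boxes too and stop. The projection of $E_\beta$ has length at most $|E_\beta|/r$, so a light box then has mass at most $La_\beta|E_\beta|/L^{m+1}$. This is again bounded by (8).

Every tuple is eventually discarded, so it remains to add up the losses. By (7) and (8), the light boxes at scale $L$ lose at most
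$$C\min\big(L^{1/2},\,|E|/L^{m+1}\big)^c .$$
Put $L_*=|E|^{1/(m+3/2)}$. Heavy boxes occur only when $L<L_*$. Summing the geometric series over $L\ge L_*$ and over $L<L_*$ gives $|\nu|\le CL_*^{c'}$ for some $c'>0$. This completes the induction. $\square$

**From Derivatives to Response Curves.** We next pass to multivariate treatments and analytic functions.

**Proposition A.4.** *(i) Let $K\subset\mathbb R^n$ be a closed cube with an edge parallel to a unit vector $e$. Consider a contact measure on smooth functions with $|\partial_e^jf|\le\Lambda$ on $K$ for $j\le m+1$. Then*
$$\nu\big(|\partial_e^m(f-g)(x)|\ge t\big)\le C|a||E|^c,$$
*where $C,c>0$ depend only on $K,m,t,\Lambda$.*

*(ii) For every $\varepsilon\in(0,1)$ there is $s_0=s_0(\varepsilon,n,B)>0$ such that every contact measure on $\mathcal F_B$ with $|E|\le s_0$ satisfies $\nu(\|f-g\|>\varepsilon)\le\varepsilon|a|$.*

*Proof.* (i) Disintegrate $\nu$ with respect to Lebesgue measure in the coordinates orthogonal to $e$. On almost every segment parallel to $e$, restricting the functions gives a contact measure with dominating mass $|a|$. Rescale it to $\mathcal B_m$ and apply Proposition A.2. The areas of the slices integrate to $|E|$, so Jensen's inequality gives the claim.

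(ii) Let $e_1,e_2,\dots$ be dense in the unit sphere. We claim there is an integer $m$ with the following property. Whenever $f,g\in\mathcal F_B$ have $\|f-g\|>\varepsilon$, every $x\in[0,1]^n$ satisfies $|\partial_{e_i}^j(f-g)(x)|\ge1/m$ for some $i\le m$ and $0\le j\le m$.

Otherwise, compactness of the cube and of $\mathcal F_B$ in $C^\infty$ yields distinct $f,g\in\mathcal F_B$ with the same Taylor series at some point. But the Taylor series of a function in $\mathcal F_B$ converges to it within distance $1/(2nB)$ of any point of the cube. Iterating this gives $f=g$, a contradiction.

The points within $\varepsilon/(4n)$ of the boundary carry mass at most $\varepsilon|a|/2$. For each $i\le m$, cover the remaining points by finitely many cubes inside $[0,1]^n$ with an edge parallel to $e_i$. Apply (i) to each cube and each $j\le m$, and take $s_0$ small. $\square$

**Proofs of the Main Theorems.**

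*Proof of Theorem 3.1.* For (ii), multiply all response curves in Example 1 by $s$. If $n>1$, add independent uniform treatment coordinates that have no effect. The two models differ by $s/8$ in a contrast between two treatments, and so by at least $s/16$ at one of them.

For (i), let $s\le1$, and let $g_1,\dots,g_d$ be the curves of $\widehat{\mathcal M}$. Extend an optimal coupling of the observations to a coupling of $(X,F)$ and $(X',g_J)$, where $J$ is the latent state of $\widehat{\mathcal M}$. Then
$$\mathbb E\big[|X-X'|+|F(X)-g_J(X')|\big]\le s/d .$$
Divide $[0,1]^n$ into cubes of side $\rho=1/\lceil d/\sqrt s\,\rceil$, so that $\sqrt s/(2d)\le\rho\le\sqrt s/d$. Let $A$ be the event that $X$ and $X'$ lie in the same cube and $|F(X)-g_J(X')|\le\rho$. It can fail only if the coupling cost exceeds $s^{1/4}\rho$, or if $X$ is within $s^{1/4}\rho$ of the boundary of its cube. Hence $P(A^c)\le(2+2n\kappa)s^{1/4}$.

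Draw $\tilde X$ uniformly from the cube of $X$, using fresh randomness. On $A$,
$$|F(\tilde X)-g_J(\tilde X)|\le r:=(1+2nB^2)\rho .$$
Averaging over cubes preserves the density bound $\kappa$, and on $A$ the cube is also that of $X'$. So the law of $(F,g_J,\tilde X,J)$, restricted to $A$, is a contact measure with $a=\kappa\operatorname{law}(F)+\kappa\operatorname{law}(g_J)$. Its sites are the pairs $(x,j)$, with heights $g_j(x)$. Its area is $rd\le(1+2nB^2)\sqrt s$, whatever the value of $d$.

Fix $\varepsilon'\in(0,1)$. For small $s$, Proposition A.4(ii) gives $P(A,\ \|F-g_J\|>\varepsilon')\le2\kappa\varepsilon'$. Thus
$$\Delta(\mathcal M,\widehat{\mathcal M})\le s+\varepsilon'+2B\big(2\kappa\varepsilon'+(2+2n\kappa)s^{1/4}\big).$$
Choosing $\varepsilon'$ and then $s$ small enough proves (i). $\square$

*Proof of Theorem 4.1.* (i) Take two compatible models, possibly equal. Draw $(Z,X,Y)$ from $P$, and draw their response curves $F$ and $G$ conditionally independently. Then $F(X)=G(X)=Y$.

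Condition on $Z=z$. For almost every $z$, the section $S_z$ is Lebesgue null. Moreover, the laws of $(F,X)$ and $(G,X)$ have densities with respect to $a\otimes dx$, where $a=\operatorname{law}(F)+\operatorname{law}(G)$. Fix $e,m,t,\Lambda$ and a cube $K\subset\mathbb X$ as in Proposition A.4(i). Let $A$ be the event that:

- $X\in K$ and $(X,Y)\in S_z$;
- the two densities, evaluated at $(F,X)$ and $(G,X)$ respectively, are at most $\Lambda$;
- $|\partial_e^jF|$ and $|\partial_e^jG|$ are at most $\Lambda$ on $K$ for $j\le m+1$.

Let $O\supseteq S_z$ be open with volume at most $\gamma$. For $r>0$, take as sites the pairs $(x,w)\in K\times\mathbb Z$ with $\{x\}\times[wr,(w+1)r]\subseteq O$, and give them height $wr$. Their area is at most $\gamma$. On $A$, the pair $(X,\lfloor Y/r\rfloor)$ is a site for all sufficiently small $r$. Proposition A.4(i) and Fatou's lemma give
$$P\big(A,\ |\partial_e^m(F-G)(X)|\ge t\big)\le C\gamma^c .$$
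Since $\gamma$ is arbitrary, this probability is zero.

Now take countably many choices of $K,m,t,\Lambda$ and a countable dense set of directions $e$. Almost surely on $S$, the Taylor series of $F-G$ vanishes at $X$. Since $\mathbb X$ is connected, $F=G$.

When the two models are equal, this says that the conditional law of $F$ given $(Z,X,Y)$ is a point mass $P_{\rm s}$-almost everywhere. Call that point $\Psi(Z,X,Y)$. When the models differ, it says that the same $\Psi$ serves both.

(ii) By (i), every compatible law of $(Z,Y_x)$ has the stated form. Conversely, let $R$ be given. Draw $(Z,X,Y)$ from $P$, and draw $\xi$ from $R(\cdot\mid Z)$, independently of $(X,Y)$ given $Z$. On $S$, put $F=\Psi(Z,X,Y)$. Off $S$, put
$$F(x')=\xi+\Gamma\,|x'-x|^2,\qquad \Gamma=\frac{Y-\xi}{|X-x|^2}.$$
Then $F$ is analytic, $F(X)=Y$, and $(Z,F(x))$ has law $Q_x+R$.

To check (A2), it suffices to show that, on each of the two events, the law of $((Z,F),X)$ is absolutely continuous with respect to the product of a finite measure and Lebesgue measure. On $S$, this is inherited from any compatible model. Off $S$, the pair $(X,Y)$ has a density given $(Z,\xi)$. The map $Y\mapsto\Gamma$ is an affine bijection, so $(X,\Gamma)$ has one too. Since $F$ is a function of $(\xi,\Gamma)$, the claim follows. $\square$

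*Proof of Theorem 4.3.* Put $\eta=\varepsilon/(2+8B)$ and $\Lambda=4\kappa/\eta$. Let $p(x,y)=P(|F(x)-y|\le r)$. For each list, let $A$ be the set of $(x,y)$ with $q(x,y)>0$ and $p(x,y)\le\Lambda q(x,y)$.

(i) There are $(\#\mathcal G_r)^d$ lists, and all curves are uniformly bounded and uniformly Lipschitz. Apply Hoeffding's inequality with a union bound over the lists and over a fixed finite grid of treatments. With probability at least $1-\delta/2$, every list has both of the following properties:

- the empirical frequency of $A$ is within $\eta$ of its probability;
- $\|\widehat\theta-\mathbb E\bar g_{X,Y}\|\le\eta$.

Work on this event, and fix a certified list. Apply (1) to a net point within $r$ of a given curve, and average over curves drawn from $\operatorname{law}(F)$. This gives
$$\sum_{i\in\mathcal I}\frac{p(X_i,Y_i)}{q(X_i,Y_i)}\le4\kappa N .$$
So at most $2\eta N$ sample points lie outside $A$, and $P((X,Y)\notin A)\le3\eta$.

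Take a fresh unit $(X,F)$. When $q(X,Y)>0$, draw $J$ uniformly among the indices counted by $q(X,Y)$. On the event $(X,Y)\in A$, the density of $(J,X)$ at $(j,x)$ is at most
$$\frac{\kappa\Lambda}{d}\,\mathbb E\left[\frac{\mathbf 1\{|F(x)-g_j(x)|\le6r\}}{p(x,F(x))}\right]\le\frac{12\kappa\Lambda}{d}.$$
For the last inequality, split $[g_j(x)-6r,g_j(x)+6r]$ into twelve intervals of length $r$. On each of them, $p(x,\cdot)$ is at least the probability that $F(x)$ falls in that interval.

Thus the law of $(F,g_J,X,J)$, restricted to $(X,Y)\in A$, is a contact measure with tolerance $6r$, area $6s$ and $|a|\le\kappa+12\kappa\Lambda$. By Proposition A.4(ii), we can choose $s$ so that $P((X,Y)\in A,\ \|F-g_J\|>\eta)\le\eta$. The conditional mean of $g_J$ is $\bar g_{X,Y}$. Therefore $\|\mathbb E\bar g_{X,Y}-\mathbb EF\|\le\eta+8B\eta$, and $\|\widehat\theta-\mathbb EF\|\le\varepsilon$.

(ii) Let $h_1,\dots,h_k$ be the given curves, with $k\le d/2$. A unit has *type* $u$ if $h_u$ is the first of them within $r$ of $F$. Let $w_u$ be the probability of type $u$. Choose $g^{(u)}\in\mathcal G_r$ within $r$ of $h_u$, and put it in the list $\lceil dw_u/2\rceil$ times. This uses at most $d$ entries. Fill the remaining entries arbitrarily.

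Let $\mathcal I$ be the set of sampled units that have a type. By Hoeffding's inequality, $\#\mathcal I\ge(1-\eta)N$ with probability at least $1-\delta/4$. Almost surely, $q(X_i,Y_i)\ge1/d$ for $i\in\mathcal I$.

Fix $f\in\mathcal G_r$, and let $w(x)$ be the sum of $w_u$ over the types with $|g^{(u)}(x)-f(x)|\le4r$. Suppose unit $i$ contributes to (1). Then its type is counted in $w(X_i)$, and every counted curve is within $6r$ of $Y_i$ at $X_i$. So $q(X_i,Y_i)\ge w(X_i)/2$.

The terms of (1), set to zero for $i\notin\mathcal I$, are therefore i.i.d., lie in $[0,d]$, and have mean at most
$$\kappa\int_{\{w>0\}}w(x)\,\frac2{w(x)}\,dx\le2\kappa .$$
By Chernoff's inequality, their sum exceeds $4\kappa N$ with probability at most $\exp(-2\kappa N/(3d))$. For the stated $N$, a union bound over $\mathcal G_r$ makes the total probability at most $\delta/4$. This completes the proof. $\square$
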